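# Post-Trial Inference for Response-Adaptive SMARTs with Overlapping Subjects: Uniform Normality and an Exact Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted estimators for the values of treatment regimes are asymptotically normal after a response-adaptive sequential multiple assignment randomized trial (SMART), provided that each subject's randomization probabilities are determined by earlier subjects. This condition can fail when probabilities are revised while subjects are between stages. We construct an estimator that is jointly normal for any finite set of regime values and contrasts, with an error bound that is uniform over designs. Subjects may overlap arbitrarily, stage lengths may depend on outcomes, and the probabilities may use all interim data and need not converge. For trials with weekly cohorts that share a common regime value, we also determine the smallest asymptotic standard error of any uniformly normal procedure. The bound is governed by a least favorable time at which randomization turns against the regime, and our estimator attains it. Overlap forces a loss of precision even for identically distributed subjects with fixed stage lengths.

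## 1. Introduction

A sequential multiple assignment randomized trial (SMART) randomizes each subject at several decision points in order to evaluate treatment regimes, which are rules for choosing each treatment from a patient's history (Tsiatis et al., 2020). Response-adaptive randomization revises the assignment probabilities as evidence accrues. Norwood, Davidian, and Laber (2024), henceforth NDL, developed Thompson sampling algorithms for SMARTs. Their main theoretical result is that weighted inverse probability estimators for the value of an embedded regime are asymptotically normal.

Subjects in a SMART overlap in time. In NDL's cancer pain simulations, accrual lasts 24 weeks and the two randomizations are six weeks apart, so about a quarter of the sample still awaits randomization when accrual ends. We call an enrolled subject with a pending randomization *open*. NDL's weights stabilize the variance of each subject's contribution, and their proof needs each weight to be a function of earlier subjects. But the variance contributed by an open subject depends on probabilities that have not yet been chosen, and these can depend on that subject's own interim data or speed of progression.

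Existing theory does not resolve this conflict. Variance stabilization (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021; Zhang, Janson, and Murphy, 2021) has been extended to general functionals in single-stage experiments by Leiner et al. (2026). Syrgkanis and Zhan (2023) obtain joint, uniform Gaussian approximations in multi-stage experiments, but they hold the policy fixed during each subject's episode. Zhang, Janson, and Murphy (2022) and Ganesaraman and Kosorok (2026) allow concurrent subjects when the policies have deterministic limits, which Thompson sampling need not have under ties. The efficiency theory of Shen et al. (2026) also assumes a stable design. A related difficulty with interim data is known in adaptive survival trials (Bauer and Posch, 2004; Magirr et al., 2014).

In this article, we extend NDL's normality theorem to arbitrary overlap and find the exact cost of doing so. The estimator holds variance in reserve for open subjects and releases it as their randomizations occur. Theorem 1 gives joint, uniform normality without assuming that the variances are stabilized or that the design converges. Theorems 2 and 3 show that this use of the reserve is optimal among all uniformly normal procedures, linear or not. To our knowledge, both the normality result and the efficiency bound are new.

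Section 2 gives the framework and Section 3 the estimator. Section 4 states the results, which Section 5 evaluates in an example. Proofs are in Appendices A and B.

## 2. Background and preliminaries

### 2.1 Notation and assumptions

The trial has $K$ stages and $N$ subjects, indexed in order of enrollment and all followed to completion. Subject $i$ has history $H_{ik}=(X_{i1},A_{i1},\dots,X_{ik})$ when treatment $A_{ik}$ is chosen from a finite feasible set. The outcome is $Y_i=X_{i,K+1}$. Stage lengths may be components of the $X_{ik}$. Let $\mathcal W_i^*$ contain $X_{i1}$ and all potential histories and outcomes, and assume consistency and no interference.

Regime $d$ has potential outcome $Y^*(d)$ and value $\mathcal V(d)=E\,Y^*(d)$. For regimes $d^1,\dots,d^m$ and fixed vectors $c_j\in\mathbb R^p$, the target is $\theta=\sum_jc_j\mathcal V(d^j)$. This covers a single value, a contrast, or a vector of either. Put $Y_i^c=\sum_jc_jY_i^*(d^j)$.

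Let $\pi_{ik}$ be the recorded probability of the treatment received at stage $k$, and let $\bar\pi_{ik}=\prod_{l\le k}\pi_{il}$. Let $\bar C^j_{ik}$ indicate that the first $k$ treatments agree with $d^j$. Set $\bar\pi_{i0}=\bar C^j_{i0}=1$. Given working functions $L^j_{ik}=L^j_{ik}(H_{ik})$, with $L^j_{i0}=0$ and $L^j_{i,K+1}=Y_i$, the usual augmented inverse probability weighted (AIPW) term is

$$
\psi_i=\sum_{k=0}^K\frac{D_{ik}}{\bar\pi_{ik}},\qquad D_{ik}=\sum_jc_j\bar C^j_{ik}\,(L^j_{i,k+1}-L^j_{ik}).
$$

Write $\bar\psi=N^{-1}\sum_i\psi_i$ and $v^{\otimes2}=vv^\top$.

### 2.2 Accrual, progression and randomization

We represent the trial as $n=(K+1)N$ steps, each of which enrolls one subject or makes one assignment. Subject $i$ enrolls at step $e_{i0}$ and is assigned treatments at steps $e_{i1}<\dots<e_{iK}$. Let $(\mathcal G_e)$ be a filtration, and write $\mathcal F_i=\mathcal G_{e_{i0}-1}$. For a constant $M$, we assume the following.

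**(C1)** The subject involved in step $e$ is $\mathcal G_{e-1}$-measurable. The variable $\mathcal W^*_i$ is $\mathcal G_{e_{i0}}$-measurable, and $E(Y^c_i\mid\mathcal F_i)=\theta$. The treatment $A_{ik}$ is $\mathcal G_{e_{ik}}$-measurable, and its recorded probabilities are $\pi_{ik}(a)=P(A_{ik}=a\mid\mathcal G_{e_{ik}-1})$.

**(C2)** The following are recorded and $\mathcal F_i$-measurable:

- the working functions $L^j_{ik}(\cdot)$;
- a *planned weight* $w_i$, which is a symmetric $p\times p$ matrix with eigenvalues in $[1/M,M]$;
- *floors* $\epsilon_{ik}(h,a)\ge1/M$ for feasible $a$, with $\sum_a\epsilon_{ik}(h,a)\le1$.

The probabilities satisfy $\pi_{ik}(a)\ge\epsilon_{ik}(H_{ik},a)$.

**(C3)** $E(\Gamma_i^4\mid\mathcal F_i)\le M$, where $\Gamma_i$ is the maximum of $1$, $|Y_i|$ and the $|L^j_{ik}|$ over all potential treatment paths of subject $i$.

The floors can be the clipping constants of the algorithm. Because $\mathcal G_e$ contains the potential outcomes of everyone enrolled, the probabilities and the order of the steps may depend on these in any way. The working functions may be misspecified. The population may drift, as long as $\theta$ stays the same.

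Any ordering of the steps that satisfies (C1) may be used. Under NDL's up-front randomization, a subject's assignments can be listed directly after enrollment, so at most one subject is open. The same holds if stage lengths are constant and a subject's probabilities depend only on that subject and on those who have completed the trial. Overlap matters when stage lengths vary or when interim data guide later-stage randomization.

### 2.3 Variance-stabilizing weights

For one regime, NDL's weighted AIPW estimator is $\sum_iw_i\psi_i/\sum_iw_i$. Their theory takes the conditional variance of $w_i(\psi_i-\theta)$, given the earlier subjects, to be constant. Their condition (A7) also requires the average weight to converge to a constant. For sequential randomization, they propose evaluating the weight at the probabilities in force when the subject reaches stage 2.

This proposal does not carry over to variable stage lengths. Suppose that everyone enrolls in week 1, half respond to the first treatment of $d$, and $Y^*(d)$ is the response indicator. Responders reach stage 2 in week 2, and nonresponders in week 3. In both strata, the second treatment of $d$ has probability $1/2$ in week 2 and $1/8$ in week 3. The stabilizing weight for NDL's unaugmented estimator is proportional to the square root of this probability. Responders therefore count twice as much as nonresponders, and the estimator converges to $2/3$ although $\mathcal V(d)=1/2$.

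## 3. Weighting with a variance reserve

### 3.1 Committed variance

We attach weights to subjects at enrollment, as in the patient-wise separation of Jenkins, Stone, and Jennison (2011). We then charge each open subject the squared error to be expected if all of that subject's remaining probabilities fell to their floors.

This charge depends on potential outcomes, but it has an unbiased estimator once the trial is over. Let $\bar\pi^{k}_{il}$ be $\bar\pi_{il}$ with each factor $\pi_{ir}$, $r>k$, replaced by $\epsilon_{ir}(H_{ir},A_{ir})$. Put $B^k_{il}=\sum_{r=0}^lD_{ir}/\bar\pi^k_{ir}-\vartheta$. For a subject who has had $k$ assignments, the estimated charge is

$$
\hat q_{ik}(\vartheta)=(B^k_{ik})^{\otimes2}+\sum_{l=k+1}^K\frac{\bar\pi^k_{il}}{\bar\pi_{il}}\Big\{(B^k_{il})^{\otimes2}-(B^k_{i,l-1})^{\otimes2}\Big\}.\tag{1}
$$

In particular, $\hat q_{iK}(\vartheta)=(\psi_i-\vartheta)^{\otimes2}$.

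### 3.2 The estimator

Divide the subjects into $J=\lceil N^{1/4}\rceil$ consecutive blocks whose sizes differ by at most one. Let $i_b$ be the first subject of block $b$. For $i<i_b$, let $\kappa_{ib}$ be the number of assignments that subject $i$ had received when $i_b$ enrolled.

Put $\delta=N^{-1/8}/10$. Draw thresholds $\zeta_1,\dots,\zeta_J$ uniformly from $[1-2\delta,1-\delta]$ and draw $\xi\sim\mathcal N(0,I_p)$, independently of each other and of the trial. For $b=1,\dots,J$ in turn, compute

$$
\hat R_b=\frac1N\sum_{i<i_b}W_i\,\hat q_{i\kappa_{ib}}(\bar\psi)\,W_i,\qquad W_i=w_i\,I\{\lambda_{\max}(\hat R_b)\le\zeta_b\}\quad\text{for $i$ in block $b$}.\tag{2}
$$

Thus a block is dropped from the weighted sum if the variance budget was fully committed when it arrived. Later blocks are retained again once reserve has been released. The first block is always retained.

Let $\bar W=N^{-1}\sum_iW_i$ and $\hat\Sigma=N^{-1}\sum_iW_i(\psi_i-\bar\psi)^{\otimes2}W_i$. The estimator is

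$$
\hat\theta=\bar W^{-1}\Big\{\frac1N\sum_iW_i\psi_i+N^{-1/2}(I_p-\hat\Sigma)_+^{1/2}\,\xi\Big\},\tag{3}
$$

where $(\cdot)_+$ sets negative eigenvalues to zero. All of this is computed after the trial and does not affect its conduct.

Two devices here are borrowed. Making up a variance deficit with independent noise is classical in martingale limit theory (Bolthausen, 1982); see also the modified estimator of Ying, Khamaru, and Zhang (2023, Theorem B.4). Random thresholds and random rounding make decisions insensitive to estimation error, as in Impagliazzo et al. (2022). The new ingredient is the reserve (1)–(2).

## 4. Post-trial inference

### 4.1 Asymptotic normality

**Theorem 1.** *Assume (C1)–(C3), and let $Z=N^{1/2}\bar W(\hat\theta-\theta)$. There are constants $C,c>0$, depending only on $K$, $p$, $M$, the $c_j$ and the number of treatment options, such that*

$$
\sup_{\|a\|=1}\sup_x\big|P(a^\top Z\le x)-\Phi(x)\big|\le CN^{-1/8},\qquad P\{\lambda_{\min}(\bar W)<c\}\le CN^{-1/8}.
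$$

By the Cramér–Wold theorem, $Z$ converges in distribution to $\mathcal N(0,I_p)$ along every sequence of such trials. Hence the ellipsoid $\{\vartheta:N\|\bar W(\hat\theta-\vartheta)\|^2\le\chi^2_{p,1-\alpha}\}$ has coverage tending to $1-\alpha$ uniformly, and its diameter is $O_P(N^{-1/2})$. Ties among regimes require no special treatment. For $p=1$, the standard error is $\hat s=1/(N^{1/2}\bar W)$.

When NDL's stabilization succeeds and few subjects are open, the reserve costs nothing. We scale their constant variance to one.

**Proposition 1.** *Assume (C1)–(C3), $p=1$, and $\operatorname{var}(Y^c_i\mid\mathcal F_i)\ge1/M$. Suppose that the largest number of subjects open at any step is $o_P(N)$, and that $N^{-1}\sum_iw_i^2(\psi_i-\theta)^2\to1$ in probability. Then*

$$
\bar W=N^{-1}\sum_iw_i+o_P(1),\qquad\hat\theta=\frac{\sum_iw_i\psi_i}{\sum_iw_i}+o_P(N^{-1/2}).
$$

Theorem 1 thus recovers the normality of NDL's weighted AIPW estimator, without (A7).

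### 4.2 The efficiency bound

Now let $\theta=\mathcal V(d)$, and let outcomes lie in a fixed bounded interval. Subjects enroll in $T$ weekly cohorts of nonrandom size, where $T$ is fixed and cohort $u$ makes up a fraction of the sample tending to $f_u>0$.

A member of cohort $u$ receives the first assignment immediately and the $k$th in week $u+t_k(H_k)$, for known integer-valued functions $1\le t_2\le\dots\le t_K$. Within a week, later-stage assignments are made in a fixed order, before the enrollments. The floors are fixed functions, equal to one where only one option is feasible.

A *procedure* is an estimate $\tilde\theta$ and a standard error $\tilde s>0$, computed from the recorded histories and probabilities and possibly from auxiliary random numbers. It is *uniformly normal* if the distribution function of $(\tilde\theta-\theta)/\tilde s$ converges to $\Phi$ uniformly over all trials of this form in which

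1. the potential outcomes are independent across subjects and identically distributed within cohorts, and every cohort has the same value $\theta$; and
2. the randomization rules respect the floors and are revised between weeks using the data observed so far.

These trials satisfy (C1)–(C3). Hence (3), with nonrandom bounded working functions and nonrandom planned weights, is uniformly normal.

We measure precision when all subjects have law $P$ and the trial follows a *reference design* $\pi^\infty$. Its probabilities are fixed functions of the week and the subject's history that respect the floors. The conclusions carry over to any design that agrees with $\pi^\infty$ with probability tending to one. An example is clipped Thompson sampling with a fixed burn-in, when its beliefs converge to zero or one.

Let $\pi^t$ be the design that follows $\pi^\infty$ through week $t$ and afterwards gives the treatment recommended by $d$ exactly its floor. With $H^*_k(d)$ the potential history under $d$, define

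$$
Q_k=E\{Y^*(d)\mid H_k^*(d)\},\qquad Q_0=\theta,\qquad Q_{K+1}=Y^*(d),\qquad\Delta_k=Q_{k+1}-Q_k .
$$

We assume $E\Delta_0^2>0$, that is, the baseline covariates have some prognostic value. Let $\Pi_k^{ut}$ be the product of the first $k$ probabilities along the path of $d$, for a member of cohort $u$ under $\pi^t$. The efficient AIPW variance for that cohort is $v_{ut}=\sum_{k=0}^KE(\Delta_k^2/\Pi^{ut}_k)$. Define

$$
V_*=\min_{w:\ \sum_uf_uw_u=1}\ \max_{1\le t\le T}\ \sum_{u\le t}f_uw_u^2v_{ut}
=\max_{\nu}\Big\{\sum_{u=1}^T\frac{f_u}{\sum_{t\ge u}\nu_tv_{ut}}\Big\}^{-1},\tag{4}
$$

where $\nu$ ranges over probability distributions on $\{1,\dots,T\}$. Appendix B shows that the two expressions agree and that the minimizer $w^*$ is unique and positive. A maximizing $\nu$ is a least favorable distribution for the week in which randomization turns against $d$.

**Theorem 2.** *Let $\Lambda=1/(N^{1/2}\tilde s)$, and take expectations under $P$ and $\pi^\infty$.*

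*(a) Every uniformly normal procedure satisfies*

$$
\limsup_N E\min(\Lambda,\ell)\le V_*^{-1/2}\qquad\text{for every }\ell>0.
$$

*In particular, $\liminf_N E(N^{1/2}\tilde s)\ge V_*^{1/2}$, and any constant limit in probability of $N\tilde s^2$ is at least $V_*$.*

*(b) If uniform normality is required only when all subjects are identically distributed, the same conclusions hold with $V_*$ replaced by*

$$
V_\circ=\sum_{k=0}^KE\Big\{\Delta_k^2\Big/\sum_uf_u\Pi_k^{uT}\Big\}.
$$

The reason is that the design could switch to $\pi^t$ depending on the covariates of the cohorts already enrolled. To remain centered under every such rule, a procedure must give those cohorts the same effective weights whether or not the switch occurs. Its variance must then fit the budget under each $\pi^t$.

**Theorem 3.** *Let the working functions be nonrandom, common to all subjects and uniformly bounded, with $L_k\{H^*_k(d)\}\to Q_k$ in $L^2(P)$. Let the members of cohort $u$ share a nonrandom planned weight tending to $w^*_u/V_*^{1/2}$. Then (3) is uniformly normal, and $N\hat s^2\to V_*$ in probability under $P$ and $\pi^\infty$.*

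The optimal tuning can be estimated from the same trial. For a fixed bounded vector function $F$, let $\hat\beta=N^{-1}\sum_iF(H_{i,K+1})/\bar\pi_{iK}$. Round it coordinatewise to $\check\beta=N^{-1/4}\lfloor N^{1/4}\hat\beta+\omega\rfloor$, where $\omega$ is an independent uniform draw from the unit cube.

**Corollary 1.** *Let the working functions and cohort weights be measurable functions of $\check\beta$, with the former uniformly bounded and the latter in $[1/M,M]$. Then (3) is uniformly normal. Suppose also that, as their argument tends to $E_P\hat\beta$, these functions tend to the limits in Theorem 3. Then $N\hat s^2\to V_*$ in probability under $P$ and $\pi^\infty$.*

For example, suppose that the histories before the outcome take finitely many values. The $Q_k$ and $v_{ut}$ are then continuous functions of the cell probabilities and the first two outcome moments in the cells. The minimizer $w^*$, being unique, is continuous in the $v_{ut}$. A single procedure therefore attains $V_*$ at every such $P$ whose optimal weights lie in $[1/M,M]$.

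## 5. An analytical example

Let $K=2$, let the cohorts have equal size, and let stage 2 occur one period after enrollment. Take the reference probabilities to be constant in time. Then $v_{ut}=\sigma^2$ for $u<t$, where $\sigma^2$ is the ordinary AIPW variance, and $v_{tt}=\rho\sigma^2$ for some $\rho\ge1$. Taking $\nu_T=1$ and $w\equiv1$ in the two forms of (4) gives

$$
\frac{T}{T-1+1/\rho}\le\frac{V_*}{\sigma^2}\le\frac{T-1+\rho}{T}.
$$

For $\rho>1$, the relative loss therefore has exact order $1/T$, the fraction of subjects open at one time. The weights $w\propto(1,\dots,1,1/\rho)$ attain the left side whenever $\rho-1\le1/\rho$.

Suppose that $E\Delta_k^2=1$ for each $k$, the reference probabilities are $1/2$, the floors are $1/4$, and $T=4$. Then $\sigma^2=7$ and $\rho=11/7$, and the asymptotic variances are as follows.

| Quantity | Value |
|---|---|
| Ordinary AIPW variance | $7$ |
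| Lower bound $V_\circ$ for identically distributed subjects | $53/7\approx7.57$ |
| Bound $V_*$, attained by (3) | $7.7$ |
| AIPW variance with every probability at its floor | $21$ |

Protection against every updating rule costs 10% in variance here, whereas calibrating to the floors throughout would triple it. Because $7<V_\circ$, no procedure that reports the ordinary AIPW standard error under this design is uniformly normal, even for identically distributed subjects. This includes stabilization by the realized probabilities.

## 6. Discussion

We have shown that normal inference for embedded regimes remains available under arbitrary overlap, and we have found its exact cost in the weekly cohort model. That cost depends on how far the probabilities of open subjects are allowed to fall. Condition (C2) permits floors to be declared at enrollment, for instance as a fixed fraction of the probabilities then in force. A trial can in this way limit the cost and still adapt strongly from cohort to cohort.

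The estimator uses auxiliary randomness. For $p=1$, one may omit $\xi$ and use the critical value $\Phi^{-1}(1-\alpha/4)$. The resulting interval has asymptotic coverage at least $1-\alpha$, because adding conditionally symmetric noise leaves at least half of any two-sided tail probability.

The results have some limits. The floors are bounded away from zero, and we do not claim that the rate $N^{-1/8}$ is sharp. Theorem 2 concerns normal pivots valid for every updating rule, so conservative intervals or methods tailored to one known algorithm may be shorter. If drift is excluded and $T>1$, we have shown only that the optimal variance lies between $V_\circ$ and $V_*$; the two coincide for $T=1$. We have not studied finite-sample performance by simulation.

## Appendix A: Theory for the estimator

### Overview

The constant $C$ may change from line to line, and $\preceq$ is the positive semidefinite order. Call an adapted process *subjectwise* if it starts at zero and is a sum of $N$ terms, the $i$th of which moves only at the steps $e_{i0},\dots,e_{iK}$, each time by at most $C\Gamma_i^2$.

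**Lemma 1.** *The martingale part $\mathcal X_e$ in the Doob decomposition of a subjectwise process satisfies $E\max_e\|\mathcal X_e\|^2\le CN$.*

*Proof.* Only one term moves at each step. The expected squared increments therefore sum to at most $C\sum_iE\Gamma_i^4\le CN$. Apply Doob's inequality to each entry. ∎

**Lemma 2.** *Set $e_{i,K+1}=\infty$. There are $\mathcal G_{e_{ik}}$-measurable variables $\mu_{ik}$ and $q_{ik}$ with the following properties.*

*(a) On $\{e_{ik}\le e<e_{i,k+1}\}$, we have $E(\psi_i-\theta\mid\mathcal G_e)=\mu_{ik}$ and $E\{\hat q_{ik}(\theta)\mid\mathcal G_e\}=q_{ik}$. Thereafter, both conditional expectations move only at the steps of subject $i$.*

*(b) $\mu_{i0}=Y_i^c-\theta$, $\mu_{iK}=\psi_i-\theta$, and $q_{iK}=\mu_{iK}^{\otimes2}$. Also $\|\mu_{ik}\|\le C\Gamma_i$ and $0\preceq q_{ik}\preceq C\Gamma_i^2I_p$.*

*(c) For $k<K$, $E(q_{i,k+1}\mid\mathcal G_{e_{i,k+1}-1})\preceq q_{ik}$. For a single regime, equality holds if its recommended treatment has probability equal to its floor.*

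*Proof.* Drop the index $i$. Given $\mathcal W^*$, the feasible treatment sequences form a finite tree. Let $x_k$ be the node reached after $k$ assignments, and write $y\succ x$ if $y$ is a strict descendant of $x$. Each node $y$ has a value $D(y)$, and each nonroot node a floor $\epsilon(y)$. Both are $\mathcal G_{e_0}$-measurable, and $D_k=D(x_k)$.

Suppose that the variables $F(y)$ are integrable and $\mathcal G_{e_k}$-measurable. Conditioning successively on $\mathcal G_{e_K-1},\dots,\mathcal G_{e_{k+1}-1}$ gives

$$
E\Big\{\sum_{l>k}\frac{F(x_l)}{\bar\pi_l}\,\Big|\,\mathcal G_e\Big\}=\frac1{\bar\pi_k}\sum_{y\succ x_k}F(y)\qquad\text{on }\{e_k\le e<e_{k+1}\}.\tag{A.1}
$$

The right side does not depend on $e$. Applying (A.1) at stage $k$ and at each later stage proves (a).

For (b) and (c), it suffices to consider quadratic forms, so we may take $p=1$. Define $S^+(x)=\sum_{y\succ x}D(y)$ and $S(x)=D(x)+S^+(x)$. Write $x=x_k$ and $B=B^k_k$, with $\vartheta=\theta$. By (A.1),

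$$
\mu_k=B+S^+(x)/\bar\pi_k .
$$

The sum of $D$ over the whole tree telescopes along each regime, so $\mu_0=Y^c-\theta$.

Set $r=0$ at the leaves. At any other node $z$, set

$$
r(z)=\sum_{y\text{ child of }z}\frac{S(y)^2+r(y)}{\epsilon(y)}-S^+(z)^2 .\tag{A.2}
$$

Over the children of $z$, the floors sum to at most one and the $S(y)$ sum to $S^+(z)$. Hence $r\ge0$, by induction and the Cauchy–Schwarz inequality. Let $\epsilon(x,y)$ be the product of the floors on the path from $x$ to $y$, excluding $x$. Iterating (A.2) gives

$$
S^+(x)^2+r(x)=\sum_{y\succ x}\frac{D(y)^2+2D(y)S^+(y)}{\epsilon(x,y)} .
$$

Put $B(x)=B$ and $B(y)=B(y^-)+D(y)/\{\bar\pi_k\epsilon(x,y)\}$, where $y^-$ is the parent of $y$. Then (1) and (A.1) give

$$
\begin{aligned}
q_k&=B^2+\sum_{y\succ x}\epsilon(x,y)\{B(y)^2-B(y^-)^2\}\\
&=B^2+\frac{2BS^+(x)}{\bar\pi_k}+\frac1{\bar\pi_k^2}\sum_{y\succ x}\frac{D(y)^2+2D(y)S^+(y)}{\epsilon(x,y)}
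=\mu_k^2+\frac{r(x)}{\bar\pi_k^2}.
\end{aligned}
$$

The tree has bounded size and the floors are at least $1/M$, so (b) follows.

If the next assignment selects the child $y$, which it does with probability $\pi(y)\ge\epsilon(y)$, then $\mu_{k+1}-\mu_k=\{S(y)/\pi(y)-S^+(x)\}/\bar\pi_k$. Thus

$$
E(q_{k+1}\mid\mathcal G_{e_{k+1}-1})=\mu_k^2+\frac1{\bar\pi_k^2}\Big\{\sum_{y\text{ child of }x}\frac{S(y)^2+r(y)}{\pi(y)}-S^+(x)^2\Big\}\le q_k .
$$

For a single regime, $S$ and $r$ vanish off its path, which gives the case of equality. ∎

### Asymptotic normality and consistency

*Proof of Theorem 1.* By enlarging $C$, we may assume that $N$ is large. Add the thresholds to $\mathcal G_0$.

Define weights $W_i^\circ$ by the recursion (2), with $q_{ik}$ in place of $\hat q_{ik}(\bar\psi)$. Each $W_i^\circ$ is $\mathcal F_i$-measurable. Let $\kappa_i(e)$ count the assignments of subject $i$ through step $e$, and put

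$$
\mathcal M_e=N^{-1/2}\sum_{i:e_{i0}\le e}W_i^\circ\mu_{i\kappa_i(e)},\qquad R(e)=N^{-1}\sum_{i:e_{i0}\le e}W_i^\circ q_{i\kappa_i(e)}W_i^\circ .
$$

By (C1) and Lemma 2, $\mathcal M$ is a martingale. Under $W^\circ$, block $b$ is retained exactly when $R_b=R(e_{i_b0}-1)$ satisfies $\lambda_{\max}(R_b)\le\zeta_b$.

*Step 1: The computed weights equal $W^\circ$ with high probability.* Let $\tilde R_b$ and $\tilde\Sigma$ be $\hat R_b$ and $\hat\Sigma$ computed with $W^\circ$. Lemma 1, applied to $\sum_{i:e_{i0}\le e}\mu_{i\kappa_i(e)}$, gives $E\|\bar\psi-\theta\|^2\le C/N$. Moreover,

$$
\|\hat q_{ik}(\bar\psi)-\hat q_{ik}(\theta)\|\le C\big(\Gamma_i\|\bar\psi-\theta\|+\|\bar\psi-\theta\|^2\big).
$$

Replacing $\bar\psi$ by $\theta$ therefore changes $\tilde R_b$ and $\tilde\Sigma$ by at most $CN^{-1/2}$ in expected norm.

Next consider the process that is zero through the stopping time $e_{i_b0}-1$ and afterwards equals

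$$
\sum_{i<i_b}W_i^\circ\big[E\{\hat q_{i\kappa_{ib}}(\theta)\mid\mathcal G_e\}-q_{i\kappa_{ib}}\big]W_i^\circ .
$$

By Lemma 2(a), it is a subjectwise martingale. Lemma 1 and the preceding bound yield

$$
E\|\tilde R_b-R_b\|\le CN^{-1/2},\qquad E\|\tilde\Sigma-R(n)\|\le CN^{-1/2}.\tag{A.3}
$$

If $W$ and $W^\circ$ first differ in block $b$, then $\zeta_b$ lies between $\lambda_{\max}(\tilde R_b)$ and $\lambda_{\max}(R_b)$. Both are functions of the trial and of $\zeta_1,\dots,\zeta_{b-1}$, so they are independent of $\zeta_b$. Summing over the blocks,

$$
P(W\ne W^\circ)\le CJN^{-1/2}/\delta\le CN^{-1/8}.\tag{A.4}
$$

*Step 2: The variance stays within the budget.* Let $\eta$ be the largest norm reached by the martingale part of $R$. Lemma 1 gives $E\eta\le CN^{-1/2}$. The compensator of $R$ has increments $\preceq0$ at assignments, by Lemma 2(c). At enrollments, its increment is $\preceq CI_p/N$ for a retained subject and zero otherwise.

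On each sample path, let $b$ be the last retained block. Then

$$
\lambda_{\max}\{R(n)\}\le\lambda_{\max}(R_b)+C/J+2\eta\le1-\delta+C/J+2\eta\le1+2\eta .
$$

The process $N^{-1}\sum_{i:e_{i0}\le e}W_i^\circ\mu_{i\kappa_i(e)}^{\otimes2}W_i^\circ$ ends at $R(n)$, and its compensator is the predictable variation $\langle\mathcal M\rangle$. Lemma 1 and (A.3) now give

$$
E\|\tilde\Sigma-\langle\mathcal M\rangle_n\|+E\{\lambda_{\max}(\tilde\Sigma)-1\}_+\le CN^{-1/2}.\tag{A.5}
$$

*Step 3: Normal approximation.* By (A.4), we may replace $Z$ by $Z^\circ=\mathcal M_n+(I_p-\tilde\Sigma)_+^{1/2}\xi$. Fix a unit vector $a$ and a real number $s$. Put $V_e=a^\top\langle\mathcal M\rangle_ea$ and

$$
\varphi_e=\exp\{\mathrm is\,a^\top\mathcal M_e-s^2(1-V_e)_+/2\},\qquad\text{so that}\quad\varphi_0=\exp(-s^2/2).
$$

Since $(I_p-\tilde\Sigma)_+=I_p-\tilde\Sigma+(\tilde\Sigma-I_p)_+$, (A.5) implies

$$
E\big|a^\top(I_p-\tilde\Sigma)_+a-(1-V_n)_+\big|+E(V_n-1)_+\le CN^{-1/2}.
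$$

Integrating out $\xi$, we obtain $|E\exp(\mathrm is\,a^\top Z^\circ)-E\varphi_n|\le Cs^2N^{-1/2}$.

Write $m_e=a^\top(\mathcal M_e-\mathcal M_{e-1})$. By Taylor's theorem, $E\{\exp(\mathrm ism_e)\mid\mathcal G_{e-1}\}$ is within $C|s|^3E(|m_e|^3\mid\mathcal G_{e-1})$ of $\exp\{-s^2(V_e-V_{e-1})/2\}$. As $V_e$ is predictable and $(1-V)_+=1-V+(V-1)_+$, it follows that

$$
|E(\varphi_e\mid\mathcal G_{e-1})-\varphi_{e-1}|\le C|s|^3E(|m_e|^3\mid\mathcal G_{e-1})+\tfrac{s^2}2\{(V_e-1)_+-(V_{e-1}-1)_+\}.
$$

By (C3), $\sum_eE|m_e|^3\le CN^{-1/2}$. Summing over $e$ gives

$$
|E\exp(\mathrm is\,a^\top Z^\circ)-\exp(-s^2/2)|\le C(s^2+|s|^3)N^{-1/2}.
$$

Esseen's inequality (Feller, 1971, Section XVI.3) bounds the supremum distance between $\Phi$ and a distribution function with characteristic function $\chi$ by

$$
C\int_{-s_0}^{s_0}\frac{|\chi(s)-\exp(-s^2/2)|}{|s|}\,ds+\frac C{s_0}.
$$

Taking $s_0=N^{1/8}$ proves the first assertion.

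*Step 4: Consistency.* Let $N_1$ be the number of subjects retained under $W^\circ$. If some block $b$ is dropped, the increment bounds in Step 2 give

$$
4/5\le\lambda_{\max}(R_b)\le CN_1/N+\eta .
$$

Hence $N_1/N$ is bounded below by a positive constant unless $\eta>2/5$, an event of probability at most $CN^{-1/2}$. When $W=W^\circ$, we have $\lambda_{\min}(\bar W)\ge N_1/(MN)$. Together with (A.4), this proves the second assertion. ∎

### Reduction to stabilizing weights

Let $R^w(e)$ be $R(e)$ with the planned weights in place of $W^\circ$. For $p=1$, Lemma 2(b) gives $R\le R^w$.

*Proof of Proposition 1.* By (A.4), we may work with $W^\circ$. By the Cauchy–Schwarz inequality, any set $\mathcal I$ of subjects satisfies

$$
N^{-1}\sum_{i\in\mathcal I}\Gamma_i^2\le(|\mathcal I|/N)^{1/2}\Big(N^{-1}\sum_i\Gamma_i^4\Big)^{1/2}.\tag{A.6}
$$

Applied to the open subjects, this gives $R_b\le N^{-1}\sum_{i<i_b}w_i^2(\psi_i-\theta)^2+o_P(1)$, uniformly in $b$.

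Fix $x\in(0,1)$. The compensator of $w_i^2\mu_{i\kappa_i(e)}^2$ rises by at least $M^{-3}$ at enrollment and never falls. By Lemma 1,

$$
N^{-1}\sum_{i>(1-x)N}w_i^2(\psi_i-\theta)^2\ge xM^{-3}+o_P(1).
$$

Thus $R_b\le1-xM^{-3}+o_P(1)$, uniformly over $i_b\le(1-x)N$. With probability tending to one, none of these blocks is dropped. As $x$ is arbitrary, $N-N_1=o_P(N)$, which proves the claim about $\bar W$.

The martingale sum $N^{-1/2}\sum_i(w_i-W_i^\circ)(\psi_i-\theta)$ has second moment at most $CE(N-N_1)/N$, which tends to zero. Also, (A.3) and (A.6) give $\tilde\Sigma\to1$ in probability, so the noise term in (3) is $o_P(N^{-1/2})$. The claim about $\hat\theta$ follows. ∎

## Appendix B: Theory for the efficiency bound

### The two forms of the bound

Replacing $w$ by $|w|/\sum_uf_u|w_u|$ cannot increase the objective in (4). We may therefore restrict $w$ to a compact simplex. The maximum over $t$ equals the maximum over $\nu$ of

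$$
\sum_uf_uw_u^2\sum_{t\ge u}\nu_tv_{ut},
$$

which is convex in $w$ and linear in $\nu$. By the minimax theorem, it has a saddle point $(w^*,\nu^*)$. Minimizing over $w$ for fixed $\nu$ gives the second form of (4), read as zero when $\nu_T=0$. Since $V_*>0$, we have $\nu^*_T>0$. Hence $w^*$ is unique, with $w^*_u\propto1/\sum_{t\ge u}\nu^*_tv_{ut}>0$.

### The lower bound

*Proof of Theorem 2.* We may assume that, given a potential history, the potential outcomes that follow different next treatments are independent under $P$. Imposing this while keeping the transition distributions does not change the law of the observed data.

Write $E_t$ for expectation under $P$ and $\pi^t$, where $t\in\{1,\dots,T,\infty\}$. Let $Z=(\tilde\theta-\theta)/\tilde s$, with $\theta$ the value under $P$. Let $[z]$ denote $z$ truncated to $[-\tau_N,\tau_N]$. Choose $\tau_N\to\infty$ so slowly that $\tau_N^2$ times the uniform error of the normal approximation tends to zero. Then, uniformly over the admissible trials, the truncated pivot centered at the true value has mean $o(1)$ and second moment $1+o(1)$.

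For a bounded function $g$ of $\mathcal W^*$ with mean zero, put

$$
U_u(g)=N^{-1/2}\sum_{i\in\text{cohort }u}g(\mathcal W_i^*).
$$

Give cohort $u$ the density $1+hN^{-1/2}g_u$ relative to $P$, with $0<h\le1$. Its value changes by exactly $hN^{-1/2}E\{g_uY^*(d)\}$. The likelihood ratio $\mathcal L_h$ of the whole trial is the product of these densities over subjects. With $U=\sum_uU_u(g_u)$, independence gives

$$
E_t(\mathcal L_h-1-hU)^2\le\exp(h^2E_tU^2)-1-h^2E_tU^2\le Ch^4 .
$$

Consequently,

$$
\big|E_t([Z]\mathcal L_h)-hE_t([Z]U)\big|\le Ch^2+o(1).\tag{B.1}
$$

Below, we let $N\to\infty$ and then $h\to0$.

*Step 1: Perturbations that preserve the value.* If $E\{g_uY^*(d)\}=0$ for every $u$, uniform normality gives $E_t([Z]\mathcal L_h)\to0$. By (B.1),

$$
E_t([Z]U)\to0.\tag{B.2}
$$

*Step 2: Effective weights.* Let $g_0=\Delta_0/E\Delta_0^2$. It depends only on the baseline covariates, and $E\{g_0Y^*(d)\}=1$. Define the bounded sequences

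$$
w_u=E_\infty\{[Z]U_u(g_0)\}/f_u .
$$

Take $g_u=g_0$ for all $u$. The value becomes $\theta+hN^{-1/2}$, so the correctly centered pivot is $Z-h\Lambda$. We have

$$
[Z]\ge[Z-h\Lambda]+h\min(\Lambda,\ell)\,I(|Z-h\Lambda|\le\tau_N-\ell).
$$

Take expectations under the perturbed law and $\pi^\infty$. Using uniform normality, (B.1) and $E_\infty|\mathcal L_h-1|\le Ch$, we obtain

$$
hE_\infty\min(\Lambda,\ell)\le h\sum_uf_uw_u+C(1+\ell)h^2+o(1).
$$

Therefore

$$
E_\infty\min(\Lambda,\ell)\le\sum_uf_uw_u+o(1).\tag{B.3}
$$

*Step 3: A switch cannot alter the weight of an enrolled cohort.* This step is related to the conditional error principle of Müller and Schäfer (2001). Fix $u\le t\le T$ and $x>0$. Let $\mathcal E$ be either $\{U_u(g_0)>x\}$ or $\{U_u(g_0)<-x\}$. Consider the admissible design that follows $\pi^\infty$ through week $t$, and then follows $\pi^t$ on $\mathcal E$ and $\pi^\infty$ otherwise.

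Under this design, the mean of $[Z]$ is $E_t([Z]I_{\mathcal E})+E_\infty([Z]I_{\mathcal E^c})$. Both this mean and $E_\infty[Z]$ tend to zero, so

$$
E_t([Z]I_{\mathcal E})-E_\infty([Z]I_{\mathcal E})\to0 .
$$

By the Cauchy–Schwarz and Hoeffding inequalities, each term is at most $C\exp(-x^2/C)$ in absolute value. Now use $z=\int_0^\infty\{I(z>x)-I(z<-x)\}\,dx$ and dominated convergence to get

$$
E_t\{[Z]U_u(g_0)\}=f_uw_u+o(1),\qquad u\le t.\tag{B.4}
$$

*Step 4: The budget under each switch.* For $u\le t$, let $g_{ut}=\sum_k\Delta_k/\Pi_k^{ut}$. The $\Delta_k$ are martingale differences along the path of $d$, and $\Pi^{ut}_k$ is a function of $H^*_k(d)$. Hence $g_{ut}$ has mean zero and $E\{g_{ut}Y^*(d)\}=v_{ut}$. Apply (B.2) to $g_{ut}-v_{ut}g_0$ in cohort $u$ alone. With (B.4), this gives

$$
E_t\{[Z]U_u(g_{ut})\}=f_uw_uv_{ut}+o(1).\tag{B.5}
$$

Under $\pi^t$, subjects are independent. A subject's data reveal the $\Delta_k$ with $\bar C_{ik}=1$. The remaining terms of $g_{ut}$ have conditional mean zero, by the independence assumed at the start of the proof. Thus, for $i$ in cohort $u$,

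$$
\phi_i=E_t\{g_{ut}(\mathcal W^*_i)\mid\text{observed data}\}=\sum_k\bar C_{ik}\Delta_{ik}/\Pi^{ut}_{ik},\qquad E_t\phi_i^2=v_{ut}.
$$

Put $\gamma_t=\sum_{u\le t}f_uw_u^2v_{ut}$ and $G=N^{-1/2}\sum_{u\le t}w_u\sum_{i\in\text{cohort }u}\phi_i$. Then $E_tG^2=\gamma_t+o(1)$. Because $[Z]$ depends only on the observed data and independent randomness, (B.5) gives $E_t([Z]G)=\gamma_t+o(1)$. Hence

$$
0\le E_t([Z]-G)^2=1-\gamma_t+o(1).
$$

By (4) and homogeneity, $V_*(\sum_uf_uw_u)^2\le\max_t\gamma_t\le1+o(1)$. Together with (B.3), this proves the main inequality in (a). The statement about limits in probability is immediate. The statement about expectations follows from Jensen's inequality in the form

$$
E(1/\Lambda)\ge\frac1{E\min(\Lambda,\ell)}-\frac1\ell,
$$

on letting $N\to\infty$ and then $\ell\to\infty$.

*Step 5: Identically distributed subjects.* Steps 2 and 3 used only identically distributed subjects. Step 1 remains valid when all the $g_u$ are equal. Let $\bar\Pi_k=\sum_uf_u\Pi_k^{uT}$ and $g=\sum_k\Delta_k/\bar\Pi_k$, so that $E\{gY^*(d)\}=V_\circ$. Applying (B.2) to $g-V_\circ g_0$, and (B.4) with $t=T$, gives

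$$
E_T\Big\{[Z]\sum_uU_u(g)\Big\}=V_\circ\sum_uf_uw_u+o(1).
$$

The conditional expectation of $\sum_uU_u(g)$ given the observed data is $N^{-1/2}\sum_i\sum_k\bar C_{ik}\Delta_{ik}/\bar\Pi_{ik}$. Its variance under $\pi^T$ tends to

$$
\sum_uf_u\sum_kE(\Pi_k^{uT}\Delta_k^2/\bar\Pi_k^2)=V_\circ .
$$

The Cauchy–Schwarz inequality gives $\sum_uf_uw_u\le V_\circ^{-1/2}+o(1)$, and (B.3) proves (b). ∎

### Attaining the bound

*Proof of Theorem 3.* Uniform normality follows from Theorem 1. By (A.4), it remains to show that $W^\circ$ drops only $o_P(N)$ subjects, for then $\bar W\to\sum_uf_uw^*_u/V_*^{1/2}=V_*^{-1/2}$ in probability.

Fix $t\le T$ and $x\in(0,1)$. Let $e^*$ be the step at which the first fraction $1-x$ of cohort $t$ has enrolled and received a first assignment. During that week's enrollments, the terms of earlier subjects do not move, and each new subject adds a nonnegative term. Hence $R_b\le R^w(e^*)$ for every block that begins among these subjects.

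Under $\pi^\infty$, the terms $q_{i\kappa_i(e^*)}$ are independent and bounded, and they have the same laws under $\pi^t$. Under $\pi^t$, Lemma 2(c) holds with equality at every later assignment of these subjects. The mean of the term for subject $i$ is therefore $E_t(\psi_i-\theta)^2$. For $i$ in cohort $u$, this tends to $v_{ut}$, because $\psi_i-\theta=\phi_i$ when $L_k=Q_k$. By the law of large numbers,

$$
R^w(e^*)\to\frac1{V_*}\Big\{\sum_{u\le t}f_u(w_u^*)^2v_{ut}-xf_t(w^*_t)^2v_{tt}\Big\}<1
$$

in probability. The thresholds tend to one. Thus, with probability tending to one, every dropped block begins within the last fraction $x$ of some cohort, and at most $xN+o(N)$ subjects are dropped. Since $x$ is arbitrary, the result follows. ∎

### Estimating the weights

*Proof of Corollary 1.* In any admissible trial, $\mathcal W_i^*$ is independent of $\mathcal F_i$. By (A.1), the conditional mean of $F(H_{i,K+1})/\bar\pi_{iK}$ given $\mathcal F_i$ is therefore nonrandom and does not depend on the design. Lemma 1 then gives $E\|\hat\beta-E\hat\beta\|\le CN^{-1/2}$.

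Let $\beta^\circ$ be the result of rounding $E\hat\beta$ with the same offset $\omega$. Then

$$
P(\check\beta\ne\beta^\circ)\le CN^{1/4}E\|\hat\beta-E\hat\beta\|\le CN^{-1/4}.
$$

Conditionally on $\omega$, the working functions and weights computed from $\beta^\circ$ are nonrandom. Theorem 1 applies to them with constants that do not depend on $\omega$, which proves uniform normality. Under $P$, we have $\beta^\circ\to E_P\hat\beta$ for every $\omega$. Theorem 3 thus applies conditionally on $\omega$, and dominated convergence completes the proof. ∎
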